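# A Neyman–Pearson Lemma for Profile Likelihood

Claude

*Autonomous unpublished manuscript*

We consider one-sided tests of a real parameter in semiparametric models whose likelihood contains the point masses of an unknown measure. We assume that the remaining part of the log likelihood is bounded and analytic, that the information is nonsingular, that maximum likelihood is consistent, and that the efficient score depends on a continuously distributed variable. We show that the profile likelihood ratio test, after an explicit determinant correction of its signed root, is uniformly most powerful up to a bounded number of observations in a fixed neighborhood of a null distribution. If any test of level $\alpha\le 1/2$ attains a prescribed power $\beta\in(1/2,1)$ with $n$ observations, then this test attains it with $n+d$. The number $d$ depends neither on the alternative nor on the level, however small. The corrected root has standard normal tails with relative error $O(1/n)$, down to exponentially small probabilities. We verify the conditions for the Cox, proportional odds and gamma frailty models with finite follow-up and bounded covariates, one of them continuous, and for a missing covariate model with a bounded response.

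KEY WORDS: Bahadur efficiency, deficiency, Fredholm determinant, large deviations, least favorable pair, modified signed root, semiparametric model.

## 1. INTRODUCTION

The best reason for computing a likelihood ratio is the Neyman–Pearson lemma. Between two given distributions the ratio yields the most powerful test, at every level and for every sample size. When a real parameter $\theta$ is accompanied by a nuisance parameter, one uses instead the profile likelihood $\mathrm{pl}_n(\theta)$, the supremum of the likelihood over the nuisance parameter. A test of $\theta=\theta_0$ against $\theta>\theta_0$ is then based on the signed root

$$r_n=\operatorname{sign}(\hat\theta_n-\theta_0)\Big(2\log\frac{\mathrm{pl}_n(\hat\theta_n)}{\mathrm{pl}_n(\theta_0)}\Big)^{1/2}.\tag{1.1}$$

The quotient is not a ratio of two densities, and the lemma says nothing about it.

*Example: Cox model.* We observe a censored survival time $Y$, a failure indicator $\Delta$ and covariates $Z$. For a regression vector $\xi$ and a baseline hazard measure $\eta$, the likelihood of one observation is

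$$\big(e^{\xi^TZ}\eta\{Y\}\big)^{\Delta}\exp\big(-e^{\xi^TZ}\eta[0,Y]\big).$$

Let $\theta$ be a coordinate of $\xi$. The number of parameters that are profiled out grows in proportion to $n$. The law of $r_n$ depends on the unknown $\eta$, and also on the unknown distribution of the covariates and the censoring time.

Murphy and Van der Vaart (2000) proved that profile likelihoods of this kind have a quadratic expansion. It follows that, at a fixed level and against alternatives at distance $n^{-1/2}$, the test based on $r_n$ wastes only $o(n)$ observations. Their expansion does not say how many. Nor does it apply at very small levels, where the detectable alternatives are not local. We show that, after a correction of $r_n$, the number of wasted observations is bounded, uniformly in the level.

To define the correction, give the $i$th term of the log likelihood a weight $w_i$, and let $r_n(w)$ be the resulting signed root. Let $H_n$ be the Hessian at $(1,\ldots,1)$ of the restriction of $r_n(w)$ to the hyperplane $\sum w_i=n$. Put

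$$r_n^*=r_n+\frac1{2r_n}\log\det(I-r_nH_n),\tag{1.2}$$

extended by continuity to $r_n=0$. This requires neither an ancillary statistic nor a model for the censoring. Under our conditions $r_n$ and $r_n^*$ are well defined outside an event of exponentially small probability, on which they may be given any measurable values.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $q_\alpha=\bar\Phi^{-1}(\alpha)$. The test that we study is

$$\chi_n=1\{r_n^*>q_\alpha+1/n\}.$$

The main result consists of three relations. They hold under conditions (A1)–(A4) of Section 2, for all large $n$, in fixed neighborhoods $V'\subset V$ of a null distribution $P_0$, and for a fixed $\epsilon>0$.

First, uniformly in null distributions $P\in V$ and in $0\le t\le2\epsilon\sqrt n$,

$$P(r_n>t)=\bar\Phi(t)+O\big(n^{-1/2}\phi(t)\big),\qquad P(r_n^*>t)=\bar\Phi(t)+O\big(n^{-3/2}\phi(t)\big).\tag{1.3}$$

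Thus the usual $p$-value has vanishing relative error for $t=o(\sqrt n)$, and the corrected one has relative error $O((1+t)n^{-3/2})$. In particular, for large $n$ and $0\le q_\alpha\le\epsilon\sqrt n$, the test $\chi_n$ has size at most $\alpha$ on the null part of $V$.

Second, every alternative $P_1\in V'$ has a *partner* $P\in V$, obtained by fitting the null model to $P_1$. Define positive numbers $\zeta$ and $v$ by

$$P_1\log\frac{dP_1}{dP}=\tfrac12\zeta^2,\qquad \operatorname{var}_{P_1}\log\frac{dP_1}{dP}=v^2\zeta^2.$$

Then $\zeta$ is of the order $\theta-\theta_0$, and $v$ is close to 1. If $0\le q_\alpha\le\epsilon\sqrt n$, then every test $\chi$, possibly randomized, with $P\chi\le\alpha$ satisfies

$$P_1\chi\le P_1\chi_n+C\Big(\frac1n+\frac\zeta{\sqrt n}\Big).\tag{1.4}$$

The competitor $\chi$ may use full knowledge of both $P$ and $P_1$.

Third, uniformly in alternatives $P_1\in V'$ and in $t$ in bounded sets,

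$$P_1\big(r_n^*>\zeta\sqrt n+vt\big)=\bar\Phi(t)+n^{-1/2}p(t)\phi(t)+O(1/n),\tag{1.5}$$

where $p$ is a quadratic polynomial whose coefficients are bounded and depend only on $P_1$.

These relations give the comparison of sample sizes.

**Corollary 1.1.** *Assume (A1)–(A4), and let $1/2<\beta<1$. There are a neighborhood $V''\subset V'$ of $P_0$ and an integer $d$ with the following property, for every alternative $P_1\in V''$, every $\alpha\in(0,1/2]$ and every $n\ge1$. Suppose that some test based on $n$ observations has level $\alpha$ on the null part of $V$, or merely at the partner of $P_1$, and has power at least $\beta$ at $P_1$. Then, for every $n'\ge n+d$, the test $\chi_{n'}$ has level $\alpha$ on the null part of $V$ and power at least $\beta$ at $P_1$.*

*Proof.* Put $\mu=\zeta\sqrt n$. Pinsker's inequality gives $\beta-1/2\le\mu/2$. Hence $1/n\le C\zeta/\sqrt n$, and we can force $n$ to be as large as we wish by taking $V''$ small. Chebyshev's inequality for the log likelihood ratio gives

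$$\beta\le\tfrac14+\alpha\exp(\mu^2/2+2v\mu).$$

Therefore $q_\alpha\le C\mu\le\epsilon\sqrt n$ if $V''$ is small. So (1.3) and (1.4) apply at $n$ and at all larger sample sizes. This proves the assertion about the level.

By (1.5), there is a bounded $\kappa=\kappa(P_1)$ such that $t_n=\zeta\sqrt n-v\Phi^{-1}(\beta)+\kappa/\sqrt n$ satisfies, for $0\le s\le1$,

$$P_1(r_n^*>t_n+s)\le\beta-cs+C/n,\qquad P_1(r_n^*>t_n-s)\ge\beta+cs-C/n.$$

By (1.4), $P_1\chi_n\ge\beta-C\zeta/\sqrt n$. The first inequality then gives $q_\alpha\le t_n+C\zeta/\sqrt n$.

For small $V''$ we have $|\kappa|/n\le\zeta/2$. Consequently, if $d\le n$ and $n'\ge n+d$,

$$t_{n'}-t_n\ge\tfrac12\zeta(\sqrt{n'}-\sqrt n)\ge\frac{d\,\zeta}{6\sqrt n}.$$

For a sufficiently large constant $d$, the critical value $q_\alpha+1/n'$ thus lies below $t_{n'}$ by any prescribed multiple of $1/n'$. The second inequality gives $P_1\chi_{n'}\ge\beta$. Finally, shrink $V''$ so that $n\ge d$. ∎

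The corollary covers Pitman's regime, in which $\alpha$ is fixed and $\theta\downarrow\theta_0$, Bahadur's regime, in which the alternative is fixed and $\alpha\downarrow0$, and all regimes between them. It bounds the difference of the sample sizes, the *deficiency* of Hodges and Lehmann (1970), whereas efficiency concerns only their ratio.

Earlier results of this type fall into two groups. At a fixed level, efficient parametric tests typically miss the power envelope by $O(1/n)$. Bickel, Chibisov and Van Zwet (1981) explain this by an argument that we adapt in proving (1.4), and the order cannot be improved in curved families (see Efron, 1975). Bickel and Van Zwet (1978) compute deficiencies of two-sample rank tests, and Pfanzagl and Wefelmeyer (1985) give second order bounds for general models. At exponentially small levels, Hoeffding (1965), Bahadur (1967) and, for empirical likelihood, Kitamura (2001) show that likelihood ratio tests have optimal exponents. Exponents determine a sample size only up to $o(n)$. Finer comparisons were obtained for multinomial and exponential families by Oosterhoff and Van Zwet (1972) and Kallenberg (1981). We know of no earlier bound on the deficiency of a semiparametric profile likelihood test that is uniform in the level, even in the Cox model.

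The statistic (1.2) is related to the $r^*$ of Barndorff-Nielsen (1986), whose large deviation accuracy in exponential families is studied by Jensen (1992). Severini (1999) gives an empirical version of lower order. Mykland (1999) connects Bartlett identities with the cumulants and large deviations of signed roots, and identity (3.7) below expresses the same phenomenon. Higher order theory at fixed levels is developed for the Cox model by Gu and Zheng (1993) and Pierce and Bellio (2015), and for the profile sampler by Cheng and Kosorok (2008).

Section 2 states the conditions and constructs the partners. Section 3 proves (1.3)–(1.5). Section 4 treats the examples, and Section 5 discusses the scope of the results.

The observations $X_1,\ldots,X_n$ are independent and identically distributed, with empirical measure $\mathbb P_n$. We write $Qf=\int f\,dQ$, $\delta_x$ for a point mass, and $\|Q\|$ for the total variation norm. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $\alpha$ or on the distribution in $V$.

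## 2. LEAST FAVORABLE PAIRS

The parameter is $(\xi,\eta)$, where $\xi=(\theta,\gamma)$ ranges over a Euclidean set $\Xi$ and $\eta$ is a finite measure on a space $\mathcal S$. Both $\mathcal S$ and the sample space $\mathcal X$ are standard Borel. An observation $x$ exhibits a bounded number of points of $\mathcal S$, with counting measure $N_x$. Its likelihood is

$$\mathrm l(\xi,\eta)(x)=e^{\psi(\xi,\eta,x)}\prod_{s\in N_x}\eta\{s\},\qquad \psi(\xi,\eta,x)=\Psi\Big(\xi,\int k(\xi,x,s)\,d\eta(s),\,x\Big),\tag{2.1}$$

for a measurable function $\Psi(\xi,a,x)$ and a measurable, vector-valued kernel $k$.

The model is a set of distributions, each with a parameter $(\xi,\eta)$. Distributions may share a parameter, for instance if they differ only in the censoring. The likelihood is tied to the model by the following standing assumption. If $P$ has parameter $(\xi,\eta)$, $\xi'\in\Xi$ and $u$ is bounded and measurable, then

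$$dP'(x)=\exp\big\{N_xu+\psi(\xi',e^u\eta,x)-\psi(\xi,\eta,x)\big\}\,dP(x)\tag{2.2}$$

is a distribution in the model with parameter $(\xi',e^u\eta)$.

Fix $P_0$ with parameter $(\xi_0,\eta_0)$, where $\xi_0=(\theta_0,\gamma_0)$ is interior to $\Xi$. The neighborhoods $V,V',V''$ are of the form $V_\epsilon$. This is the set of $P$ in the model with $|\log dP/dP_0|\le\epsilon$ and with a parameter $(\xi,e^u\eta_0)$ such that $|\xi-\xi_0|+\|u\|_\infty\le\epsilon$.

For a measure $Q$ on $\mathcal X$ put

$$N_Q=\int N_x\,dQ(x),\qquad G(Q,\xi,\eta)(s)=-\int(\partial_a\Psi)^Tk(\xi,x,s)\,dQ(x),$$

with $\partial_a\Psi$ evaluated as in (2.1). The *likelihood equations at $Q$* are

$$Q\,\partial_\xi\psi(\xi,\eta,\cdot)=0,\qquad N_Q=G(Q,\xi,\eta)\,\eta.\tag{2.3}$$

Under (A1) below, differentiation of the total mass in (2.2) shows that the parameter of any $P\in V_\epsilon$ solves the equations at $P$, for small $\epsilon$. In particular, $N_{P_0}=m_0\eta_0$ for $m_0=G(P_0,\xi_0,\eta_0)$. The score at $P_0$ in the direction of a vector $b$ and a bounded function $h$ is

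$$b^T\partial_\xi\psi+N_xh+(\partial_a\Psi)^T\int k(\xi_0,x,s)h(s)\,d\eta_0(s).\tag{2.4}$$

We also need neighborhoods of $P_0$ that contain empirical measures. For a finite measurable partition $\{A_j\}$ of $\mathcal X$, let $\mathcal U(\rho)$ be the set of complex measures with

$$\|Q\|<1+\rho,\qquad\sum_j|Q(A_j)-P_0(A_j)|<\rho.$$

We call it a *weak neighborhood*, and $Q\to P_0$ refers to the family of all such sets. The set $\mathcal U(\rho)$ is convex, and a perturbation of norm at most $\rho'$ takes it into $\mathcal U(\rho+\rho')$. If $\|P-P_0\|\le\rho/2$, then $P(\mathbb P_n\notin\mathcal U(\rho))\le Ce^{-cn}$.

Call a uniformly bounded class of functions *small* if all its $L_1$ bracketing numbers are finite, under $P_0$ for functions on $\mathcal X$ and under $\eta_0$ for functions on $\mathcal S$. Coordinates and real and imaginary parts are treated separately. Sums and products of small classes are small. Every $Q\in\mathcal U(\rho)$ is within $O(\sqrt\rho)$ in norm of $|Q|/\|Q\|$. The usual bracketing argument therefore gives

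$$\sup_f|(Q-P_0)f|\to0,\qquad\sup_f|(N_Q-N_{P_0})f|\to0\qquad(Q\to P_0)\tag{2.5}$$

over small classes. By Fubini's theorem this extends to mixtures of their members with bounded total weight.

Our conditions are as follows.

**(A1)** The kernel $k$ extends holomorphically in $\xi$ to a complex ball around $\xi_0$. The function $\Psi$ extends holomorphically in $(\xi,a)$ to a complex ball of fixed radius around $\big(\xi_0,\int k(\xi_0,x,s)\,d\eta_0(s)\big)$. The extensions are uniformly bounded. For each $\xi$ in the ball, the classes $\{k(\xi,x,\cdot):x\in\mathcal X\}$ and $\{k(\xi,\cdot,s):s\in\mathcal S\}$ are small.

**(A2)** We have $\inf m_0>0$, and the score (2.4) vanishes almost surely only if $b=0$ and $h=0$ $\eta_0$-almost everywhere.

**(A3)** For every $\epsilon>0$ there is a weak neighborhood such that, for every finitely supported probability measure $Q$ in it, the function $Q\log\mathrm l(\xi,\eta)$ attains its maximum, both without restriction and under $\theta=\theta_0$. Every maximizer has the form $(\xi,N_Q/m)$ with $|\xi-\xi_0|+\|m-m_0\|_\infty<\epsilon$.

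We shall see that the efficient score $\tilde\ell_0$ for $\theta$ has the form (2.4), with variance $\tilde I_0>0$.

**(A4)** The observation can be written $x=(z,y)$ with $z$ real, in such a way that $N_x$ and $k$ do not depend on $z$. The measure $P_0$ dominates a positive multiple of the product of Lebesgue measure on an interval and a distribution $\nu$ of $y$. The function $\Psi$ extends boundedly and holomorphically, jointly with $(\xi,a)$, to $z$ in a complex disc around this interval. For $y$ in a set of positive $\nu$-measure, $\tilde\ell_0(z,y)$ is not constant in $z$.

We adjoin the points $(z,y)$ with $z$ in the disc to $\mathcal X$, as a $P_0$-null set. Complex measures may charge these points, but "probability measure" always means one on the original sample space.

Call a functional $F$ on a weak neighborhood *analytic* if it is bounded, measurable and holomorphic in the total variation norm, with derivative of the form

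$$DF(Q)\mu=\int F'(Q,x)\,d\mu(x).$$

By Cauchy's formula the functionals $F'(\cdot,x)$ are again analytic, with uniform bounds, if $\rho$ is decreased. By Fubini's theorem and dominated convergence, analyticity is also preserved by affine substitutions $Q\mapsto tQ+\mu$, by composition with bounded holomorphic functions, by uniform limits, and by integration of a bounded measurable family with respect to a fixed measure or to $Q$ itself. All functionals below are built by these operations.

**Lemma 2.1.** *Under (A1)–(A3) there is an analytic functional $R$ on a weak neighborhood, real at probability measures, such that $r_n(w)=\sqrt n\,R(Q)$ whenever $Q=n^{-1}\sum w_i\delta_{X_i}$ is a probability measure in this neighborhood. As $Q\to P_0$,*

$$R(Q)\to0,\qquad\sup_x\big|R'(Q,x)-\tilde I_0^{-1/2}\tilde\ell_0(x)\big|\to0.\tag{2.6}$$

*Proof.* Let $\lambda=(\gamma,m)$, where $m$ is a bounded measurable complex function with the supremum norm, and let $\lambda_0=(\gamma_0,m_0)$. With $\eta=N_Q/m$, put

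$$M(Q,\theta,\lambda)=-N_Q\log m+Q\psi(\xi,\eta,\cdot),\qquad \mathcal E(Q,\theta,\lambda)=\big(Q\partial_\gamma\psi(\xi,\eta,\cdot),\ m-G(Q,\xi,\eta)\big).$$

For a weighted sample, $M$ differs from $Q\log\mathrm l$ by a term free of the parameters. The derivative of $M$ in $m$ in the direction $h$ is $-N_Q[h(m-G)/m^2]$, so $\mathcal E=0$ makes $M$ stationary in $\lambda$.

By (A1) and (2.5), both maps are bounded and holomorphic for $Q$ in a weak neighborhood and $(\theta,\lambda)$ in a ball around $(\theta_0,\lambda_0)$. For fixed $(\theta,\lambda)$ they converge in norm to their values at $P_0$ as $Q\to P_0$. Here we use that the derivatives of $k$ in $\xi$ also form small classes, being uniform limits of difference quotients.

At $(P_0,\theta_0,\lambda_0)$ we have $\mathcal E=0$. Write $\partial_\lambda\mathcal E=I-K$ at this point. Apart from finite rank terms, $K$ is the integral operator, relative to $N_{P_0}$, with kernel

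$$P_0\big[k(\xi_0,\cdot,s)^T\,\partial_a^2\Psi\;k(\xi_0,\cdot,t)\big]\big/m_0^2(t).$$

It is compact, because the functions $k(\xi_0,\cdot,s)$ form a totally bounded subset of $L_1(P_0)$. Along a real null vector of $I-K$, the second derivative of $M(P_0,\theta_0,\cdot)$ vanishes. By (2.2) this second derivative is minus the variance of a score. By (A2) the null vector is zero almost everywhere, and the equation itself then makes it zero everywhere. Thus $I-K$ is invertible. Its inverse is again the identity plus an integral operator and finite rank terms.

To pass from $P_0$ to $Q$ we use a device from the theory of collectively compact operators (Anselone, 1971). By (2.5),

$$\partial_\lambda\mathcal E(Q,\theta_0,\lambda_0)=I-K+\Delta_Q+o(1)$$

in operator norm, where $\Delta_Q$ integrates the function component of its argument against a fixed bounded kernel and the measure $N_Q-N_{P_0}$. The rows of this kernel are bounded mixtures from a small class. So are the function components of the images of the unit ball under $K$ and under $\Delta_Q$. Hence (2.5) gives $\|\Delta_QK\|\to0$ and $\|\Delta_Q^2\|\to0$. Since $(I-K)^{-1}=I+K(I-K)^{-1}$, the square of $(I-K)^{-1}\Delta_Q$ tends to zero. The Neumann series now shows that $\partial_\lambda\mathcal E(Q,\theta_0,\lambda_0)$ has a uniformly bounded inverse on a weak neighborhood.

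It follows that

$$\lambda\mapsto\lambda-\partial_\lambda\mathcal E(Q,\theta_0,\lambda_0)^{-1}\mathcal E(Q,\theta,\lambda)$$

is a contraction of a fixed small ball, for $Q$ in a weak neighborhood and $\theta$ in a complex disc around $\theta_0$. Its fixed point $\lambda(\theta,Q)$ is analytic, and

$$\|\lambda(\theta,Q)-\lambda(\theta,P_0)\|\le C\big\|\mathcal E\big(Q,\theta,\lambda(\theta,P_0)\big)\big\|\to0.$$

Let $L(\theta,Q)=M(Q,\theta,\lambda(\theta,Q))$. By stationarity and the equation $m=G$,

$$L'(\theta,Q,x)=-N_x\log m+\psi(\xi,\eta,x)-N_x(\mathcal S),\tag{2.7}$$

with the right side evaluated at $\lambda(\theta,Q)$. Therefore $L$ and $L'$ converge to their values at $P_0$, uniformly in $x$. By Vitali's theorem the convergence is locally uniform in $\theta$ and includes the derivatives in $\theta$.

The function $\partial_\theta L'(\theta_0,P_0,\cdot)$ is the score of the submodel $\theta\mapsto(\theta,\lambda(\theta,P_0))$. Differentiating $\mathcal E=0$ in $\theta$ shows that it is orthogonal to the nuisance scores. It is therefore $\tilde\ell_0$, and it is nonzero by (A2). At $(\theta_0,P_0)$ we have $\partial_\theta L=0$ and $\partial^2_\theta L=-\tilde I_0$.

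By Rouché's theorem, $\partial_\theta L(\cdot,Q)$ has a unique zero $\hat\theta(Q)$ near $\theta_0$. This zero is analytic and tends to $\theta_0$. Write

$$2\{L(\hat\theta(Q),Q)-L(\theta_0,Q)\}=J(Q)(\hat\theta(Q)-\theta_0)^2,$$

where $J$ is analytic and tends to $\tilde I_0$, and put $R=J^{1/2}(\hat\theta-\theta_0)$. Since $\hat\theta'=-\partial_\theta L'/\partial_\theta^2L$, we obtain (2.6).

Finally, a maximizer in (A3) satisfies $m=G(Q,\xi,\eta)$ at the atoms of $N_Q$. Replacing $m$ by $G(Q,\xi,\eta)$ everywhere leaves $\eta$ unchanged and keeps $m$ close to $m_0$. By uniqueness, the maximizers are the solutions just constructed. ∎

A least favorable submodel is usually required to have the right score at a single point. The next lemma gives an exact relation between distributions at a positive distance from each other. Define the *partner* $P$ of $P_1$ by

$$\frac{dP_1}{dP}(x)=\exp\{\zeta R'(P_1,x)\},\qquad\zeta=R(P_1).\tag{2.8}$$

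**Lemma 2.2.** *Assume (A1)–(A3), and let $\epsilon$ be small.*

*(i) The partner of $P_1\in V_\epsilon$ is a null distribution in $V_{C\epsilon}$. Moreover, $P_1\log(dP_1/dP)=\zeta^2/2$ and $\zeta=J(P_1)^{1/2}(\theta-\theta_0)$, where $\theta$ is the parameter of interest of $P_1$.*

*(ii) For every null distribution $P\in V_\epsilon$ and every $\theta$ near $\theta_0$, the model contains a distribution $P_\theta$ with parameter of interest $\theta$ and partner $P$, and $\|P_\theta-P\|\le C|\theta-\theta_0|$.*

*Proof.* Let $(\hat\xi,\hat m)$ and $(\hat\xi_0,\hat m_0)$ be the unrestricted and restricted solutions at $Q=P_1$. By (2.3) and uniqueness, the first gives the true parameter $(\xi,\eta)$ of $P_1$. The second gives $(\hat\xi_0,e^u\eta)$, with $u=\log(\hat m/\hat m_0)$. By stationarity,

$$RR'=L'(\hat\theta,\cdot)-L'(\theta_0,\cdot).$$

So (2.7) shows that $e^{-\zeta R'(P_1,\cdot)}$ is exactly the ratio (2.2) between these two parameters. The value of $P_1\log(dP_1/dP)$ follows from $QL'(\theta,Q,\cdot)=L(\theta,Q)-N_Q(\mathcal S)$.

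The change $(\hat\gamma_0-\hat\gamma,u)$ in the nuisance parameter has the form $(\theta-\theta_0)B(P_1)$. Here $B$ is a difference quotient in $\theta$ of a bounded holomorphic map, and hence is bounded and Lipschitz in total variation. This completes the proof of (i).

For (ii), let $P_{\theta,b,u}$ be obtained from $P$ through (2.2), by changing its parameter $(\theta_0,\gamma,\eta)$ to $(\theta,\gamma+b,e^u\eta)$. Its partner is $P$ if

$$(b,u)=-(\theta-\theta_0)B(P_{\theta,b,u}).$$

For $\theta$ near $\theta_0$ the right side is a contraction of a small ball. Its fixed point has norm $O(|\theta-\theta_0|)$. ∎

By (2.8), the number $v^2$ of Section 1 is $\operatorname{var}_{P_1}R'(P_1,\cdot)$. It is close to 1 by (2.6).

*Example: Cox model, continued.* Here $G(Q,\xi,\eta)(s)=Qe^{\xi^TZ}1\{Y\ge s\}$, and the second equation in (2.3) defines the Breslow estimator. If $\xi=\theta$, the partner of $P_1$ has regression coefficient $\theta_0$ and baseline hazard

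$$\frac{P_1e^{\theta Z}1\{Y\ge s\}}{P_1e^{\theta_0Z}1\{Y\ge s\}}\,d\eta(s).$$

The distribution of the covariates and the censoring time is unchanged.

## 3. MAIN RESULT

**Theorem 3.1.** *Let (A1)–(A4) hold. There are neighborhoods $V'\subset V$ of $P_0$ and constants $\epsilon>0$, $C$ and $n_0$ such that the partner of every alternative in $V'$ lies in $V$, and (1.3)–(1.5) hold for $n\ge n_0$, with the uniformity stated there.*

The proof needs two lemmas. For an analytic functional $U$, put $K_U(x,y)=D^2U(Q)[\delta_x-Q,\delta_y-Q]$ and, if this kernel is small enough,

$$\mathcal D(U,Q)=\frac12\sum_{j\ge1}\frac1j\int K_U(x_1,x_2)\cdots K_U(x_j,x_1)\,dQ(x_1)\cdots dQ(x_j).\tag{3.1}$$

This is $-\frac12\log\det(I-K_U)$ in the sense of Fredholm. Let $A(Q)$ be the value of $-\mathcal D(aR,Q)/a$ at $a=R(Q)$. By (2.6), $A$ is analytic on some weak neighborhood $\mathcal U(\rho)$ on which Lemma 2.1 applies. Fix this neighborhood, and put $\Omega_n=\{\mathbb P_n\in\mathcal U(\rho/4)\}$.

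At $Q=\mathbb P_n$, the matrix $\big(n^{-3/2}K_R(X_i,X_j)\big)$ represents $H_n$, extended by zero to the constant vectors. Hence

$$\sqrt n\,r_n=nR(\mathbb P_n),\qquad\sqrt n\,r_n^*=nR(\mathbb P_n)+A(\mathbb P_n)\qquad\text{on }\Omega_n.\tag{3.2}$$

The first lemma is a Laplace approximation for empirical measures. Its leading term is of the type found by Bolthausen (1986). Expansions of moments under total variation smoothness are given by Chassagneux, Szpruch and Tse (2022). We need complex exponents and a rate, and obtain both from an exchangeable pair in the manner of Stein (1986).

**Lemma 3.2.** *Let $F$ be an analytic functional on $\mathcal U(\rho)$ with values in $\mathbb C^2$, real at probability measures. There is a $c_0\in(0,1)$ such that the following holds for all probability measures $P$ with $\|P-P_0\|\le c_0$. For $\omega\in\mathbb C^2$ with $|\omega|<4c_0$, the equation*

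$$dQ=\frac{e^{\omega^TF'(Q,\cdot)}}{Pe^{\omega^TF'(Q,\cdot)}}\,dP\tag{3.3}$$

*has a unique solution $Q_\omega$ in $\mathcal U(3\rho/4)$, and this is holomorphic in $\omega$. There is a holomorphic $\Lambda$ with $\Lambda(0)=0$ and $\nabla\Lambda(\omega)=F(Q_\omega)$.*

*Let $e\in\mathbb R^2$ satisfy $|e|\le2$ and $\operatorname{var}_Pe^TF'(P,\cdot)\ge1/2$. Then, for $\omega=a+i\tau e$ with $a\in\mathbb R^2$, $\tau\in\mathbb R$ and $|a|,|\tau|\le c_0$,*

$$Z(\omega):=\mathrm E_P1_{\Omega_n}e^{n\omega^TF(\mathbb P_n)}=\exp\Big\{n\Lambda(\omega)+\mathcal D(\omega^TF,Q_\omega)+O\Big(\frac{|\omega|}n\Big)\Big\}+O(n^{-2})e^{n\Lambda(a)},\tag{3.4}$$

*and $\operatorname{Re}\Lambda(\omega)\le\Lambda(a)-\tau^2/8$. The constants depend only on $\mathcal U(\rho)$ and on a bound for $F$.*

*Proof. Step 1: an identity for tilted expectations.* Let $U$ be analytic on $\mathcal U(\rho)$, with $\sup|U|$ and $\|P-P_0\|$ small. Put

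$$g(Q,x)=\frac{e^{U'(Q,x)}}{Pe^{U'(Q,\cdot)}},\qquad\Gamma(Q)=g(Q,\cdot)P,\qquad\langle T\rangle=\mathrm E_P1_{\Omega_n}e^{nU(\mathbb P_n)}T(\mathbb P_n).$$

By Cauchy's estimates, $\|\Gamma(Q)-P\|+\|D\Gamma(Q)\|\le C\sup|U|$ on $\mathcal U(3\rho/4)$. So $\Gamma$ has a unique fixed point $Q_*$ there, and

$$Q-\Gamma(Q)=(I-B_Q)(Q-Q_*),\qquad B_Q=\int_0^1D\Gamma\big(Q_*+t(Q-Q_*)\big)\,dt,\qquad\|B_Q\|\le\tfrac12.$$

Every analytic $T$ can therefore be written as

$$T(Q)=T(Q_*)+\int h(Q,x)\,d\big(Q-\Gamma(Q)\big)(x),$$

where

$$h(Q,x)=\int_0^1DT\big(Q_*+t(Q-Q_*)\big)\big[(I-B_Q)^{-1}\delta_x\big]\,dt.$$

Let $X'$ be a further observation from $P$. By symmetry, and because $Pg(Q,\cdot)=1$,

$$\Big\langle\int h\,d\mathbb P_n\Big\rangle=\mathrm E\,1_{\Omega_n}e^{nU(\mathbb P_n)}h(\mathbb P_n,X_1)\,g(\mathbb P_n,X').$$

Interchange $X_1$ and $X'$. With $Q^s=Q+s(\delta_y-\delta_x)$, define

$$f(s;Q,x,y)=e^{(U(Q^s)-U(Q))/s}\,g(Q^s,x)\,h(Q^s,y).$$

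The expectation becomes $\langle\iint f(1/n)\,d\mathbb P_n(x)\,dP(y)\rangle$, apart from the change in the indicator. That change requires $\mathbb P_n\notin\mathcal U(\rho/8)$. As $\sup|U|$ is small, it contributes $O(e^{-cn})\bar Z$, where $\bar Z=\mathrm E_P1_{\Omega_n}e^{n\operatorname{Re}U(\mathbb P_n)}$.

The function $f$ is bounded and holomorphic near $s=0$, and $f(0)=g(Q,y)h(Q,y)$. Thus $\iint f(0)\,d\mathbb P_n\,dP=\int h\,d\Gamma(\mathbb P_n)$. We conclude that

$$\langle T\rangle=T(Q_*)\langle1\rangle+n^{-1}\langle T_1\rangle+O(e^{-cn})\bar Z,\qquad T_1(Q)=n\iint\{f(1/n)-f(0)\}\,dQ(x)\,dP(y).$$

The functional $T_1$ is analytic on a slightly smaller neighborhood, with a bound independent of $n$. Applying the identity three times, on neighborhoods that all contain $\mathcal U(\rho/2)$, gives

$$n\langle T\rangle=\big\{nT(Q_*)+\dot T+O(1/n)\big\}\langle1\rangle+O(n^{-2})\bar Z,\tag{3.5}$$

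where $\dot T=\iint\partial_sf(0;Q_*,x,y)\,dQ_*(x)\,dP(y)$.

*Step 2: a differential equation.* Take $U=\omega^TF$. Then $Q_*=Q_\omega$, which is holomorphic in $\omega$ as the fixed point of a holomorphic family of contractions. Define

$$\Lambda(\omega)=U(Q_\omega)-Q_\omega U'(Q_\omega,\cdot)+\log Pe^{U'(Q_\omega,\cdot)}.$$

Differentiation and (3.3) give $\nabla\Lambda=F(Q_\omega)$ and $\nabla^2\Lambda(0)=\operatorname{cov}_PF'(P,\cdot)$. Applying (3.5) to the coordinates of $F$, we find

$$\nabla Z(\omega)=\big\{n\nabla\Lambda(\omega)+\dot F(\omega)+O(1/n)\big\}Z(\omega)+O(n^{-2})Z(\operatorname{Re}\omega),\tag{3.6}$$

where $\dot F$ is holomorphic and does not depend on $n$.

*Step 3: the determinant.* Let $\omega$ be real and $Q=Q_\omega$. Put $W(\cdot)=U(\cdot)-U(Q)-DU(Q)(\cdot-Q)$. A change of measure gives

$$Z(\omega)=e^{n\Lambda(\omega)}\,\mathrm E_Q1_{\Omega_n}e^{nW(\mathbb P_n)}.$$

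Apply Step 1 with $Q$ in place of $P$, with exponent $tW$ for $0\le t\le1$, and with $T=W$. The fixed point is $Q$ itself. At this point $g=1$, $h=0$ and

$$B_Q\mu=t\,D^2U(Q)[\mu,\delta_\cdot-Q]\;Q.$$

Only the derivative of $h$ contributes to $\partial_sf(0)$, so

$$\dot W=\frac12\int D^2U(Q)\big[\delta_y-Q,\ (I-B_Q)^{-1}(\delta_y-Q)\big]\,dQ(y)=\frac12\sum_{j\ge1}t^{j-1}\operatorname{tr}K_U^j,$$

where the traces are the integrals in (3.1). By (3.5), this is the derivative in $t$ of $\log\mathrm E_Q1_{\Omega_n}e^{ntW(\mathbb P_n)}$, up to $O(1/n)$. Integration over $t$ yields

$$\log Z(\omega)-n\Lambda(\omega)\to\mathcal D(\omega^TF,Q_\omega).$$

By (3.6), the gradient of the left side tends uniformly to $\dot F$. Hence $\dot F$ is the gradient of the right side for real $\omega$, and therefore also for complex $\omega$.

*Step 4: integration.* Since $Z(0)=1-O(e^{-cn})$, integrating (3.6) from $0$ to $a$ proves (3.4) for $\tau=0$. If $c_0$ is small, then $\operatorname{Re}e^T\nabla^2\Lambda\,e\ge1/4$ throughout the ball. Consequently

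$$\partial_\tau\operatorname{Re}\Lambda(a+i\tau e)\le-\tau/4\qquad(\tau\ge0),$$

and symmetrically for $\tau\le0$. This proves the last assertion. It also shows that the homogeneous solutions of (3.6) grow by at most a bounded factor as $|\tau|$ increases. Variation of constants from $a$ to $a+i\tau e$ now gives (3.4). ∎

The second lemma disposes of the high frequencies. It is the only place where (A4) is used.

**Lemma 3.3.** *Let $Y$ be $\sqrt n\,r_n$ or $\sqrt n\,r_n^*$, and fix $c_0>0$. There are $c,c_1>0$ and a neighborhood $V$ such that, uniformly in $P\in V$, in real $y$ and in $n^{-1/2}\le a\le c_1$,*

$$P(Y>y)=\frac1{2\pi i}\int_{a-ic_0}^{a+ic_0}\mathrm E_P\big[1_{\Omega_n}e^{\omega Y}\big]e^{-\omega y}\,\frac{d\omega}\omega+O\big(e^{-cn}(1+e^{-ay})\big).$$

*Proof.* After shrinking the disc in (A4), restricting $\nu$ and possibly reflecting $z$, we may assume that $\operatorname{Re}\partial_z\tilde\ell_0\ge c$ on the disc, $\nu$-almost everywhere. Let $I_0$ be the middle half of its real diameter.

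Every $P\in V$ is a mixture that, with a fixed positive probability, draws from the product of the uniform law on $I_0$ and $\nu$. Mark the first $j=\lceil bn\rceil$ observations so drawn. Let $\Omega_n'$ be the event that there are $j$ marked observations and that the unmarked part of $\mathbb P_n$ lies in a given small weak neighborhood. If $b$ and $V$ are small, then $P(\Omega_n')\ge1-Ce^{-cn}$. We can arrange that on $\Omega_n'$, for all complex values of the marked coordinates $z_1,\ldots,z_j$, the measure $\mathbb P_n$ stays in $\mathcal U(\rho/4)$ and the supremum in (2.6) is as small as we wish.

Condition on everything except $z_1,\ldots,z_j$, and suppose that $\Omega_n'$ occurs. The map $\mathcal E$ is jointly holomorphic in these coordinates and in the weights. Hence so are its solution and $r_n(w)$, and $Y$ is holomorphic in $z_1,\ldots,z_j$. As a function of one marked observation $X_l$, the statistic $Y$ equals a constant plus

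$$R'(\mathbb P_n-\delta_{X_l}/n,X_l)+O(1/n).$$

By (2.6) and Cauchy's estimate, $\operatorname{Re}\partial Y/\partial z_l\ge c$ and $|\partial Y/\partial z_l|\le C$ when all coordinates lie in a fixed complex neighborhood of $I_0$.

Let $\omega=a+i\tau$ with $\tau\ge c_0$; negative $\tau$ follows by conjugation. In the conditional expectation of $e^{\omega Y}$, move each contour from $z_l$ to $z_l+i\kappa\,\ell(z_l)$, where $\ell$ is the distance to the endpoints of $I_0$. If $c_1$ is small relative to $c_0$, the real part of $\omega Y$ decreases by at least $c\kappa\tau\sum_l\ell(z_l)$. Since $|Y|\le Cn$, the conditional expectation is at most

$$e^{Can}\Big\{\frac{\sqrt{1+\kappa^2}}{|I_0|}\int_{I_0}e^{-c\kappa\tau\ell(z)}\,dz\Big\}^j$$

in absolute value. At $\tau=c_0$ the integral gains a term linear in $\kappa$, whereas the square root loses a quadratic one. For a small fixed $\kappa$, the expression in braces is therefore bounded by a constant less than 1 for all $\tau\ge c_0$. It is also $O(1/\tau)$.

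Thus, for small $c_1$, the integral of $|\mathrm E_P1_{\Omega_n'}e^{\omega Y}|$ over $|\tau|\ge c_0$ is $O(e^{-cn})$. Apply the Laplace inversion formula to the law of $Y$ on $\Omega_n'$. On $|\tau|\le c_0$, replacing $\Omega_n'$ by $\Omega_n$ changes the transform by $O(e^{Can-cn})$, and $1/|\omega|\le\sqrt n$. ∎

*Proof of Theorem 3.1.* We take $V$ small enough for the preceding lemmas, and $V'$ so small that partners lie in $V$. The constant $\epsilon$ is taken small relative to $c_1$ and to the constants in the exponential bounds.

*Proof of (1.3).* Let $P\in V$ be a null distribution, and apply Lemma 3.2 to $F=(R,A)$. For scalar $\omega$, abbreviate $Q_{(\omega,0)}$ to $Q_\omega$. By (2.8), the distribution $P_\theta$ of Lemma 2.2(ii) solves (3.3) with $\omega=R(P_\theta)$. So $R(Q_\omega)=\omega$ for a set of real values that accumulates at zero. By the identity theorem,

$$R(Q_\omega)=\omega,\qquad\Lambda(\omega,0)=\omega^2/2\tag{3.7}$$

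for all complex $|\omega|<4c_0$. By the definition of $A$, it follows that $\omega A(Q_\omega)=-\mathcal D(\omega R,Q_\omega)$.

Take $e=(1,1/n)$. The exponent in (3.4) at the point $\omega e$ is

$$n\Lambda(\omega,0)+\omega A(Q_\omega)+\mathcal D(\omega R,Q_\omega)+O(|\omega|/n)=n\omega^2/2+O(|\omega|/n).$$

Thus, for $Y=\sqrt n\,r_n^*$, $\omega=a+i\tau$, $|a|\le c_0/2$ and $|\tau|\le c_0$,

$$\mathrm E_P1_{\Omega_n}e^{\omega Y}=e^{n\omega^2/2}\big(1+O(|\omega|/n)\big)+O(n^{-2})e^{na^2/2}.$$

Use Lemma 3.3 with $y=t\sqrt n$ and $a=(1+t)/\sqrt n$, so that $e^{na^2/2-ay}=e^{(1-t^2)/2}$. The leading term, integrated over the whole vertical line, gives $\bar\Phi(t)$. The error $O(|\omega|/n)$ contributes at most

$$Cn^{-1}\phi(t)\int e^{-n\tau^2/2}\,d\tau=O\big(n^{-3/2}\phi(t)\big).$$

The additive error contributes $O(n^{-2}\phi(t)\log n)$. The remaining errors are $O(e^{-cn})$, which is $O(n^{-2}\phi(t))$ if $\epsilon$ is small. This proves the assertion for $r_n^*$.

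For $r_n$ take $e=(1,0)$. The determinant is then not cancelled, and $O(|\omega|/n)$ becomes $O(|\omega|)$. The same calculation gives the first assertion of (1.3).

*Proof of (1.4).* Let $P$ be the partner of $P_1$. Put

$$F_1(Q)=DR(P_1)(Q-P_1),\qquad F_2(Q)=R(Q)-\zeta-F_1(Q).$$

On $\Omega_n$ we have $\sqrt n\,r_n^*=S_n+W_n$, where

$$S_n=n\zeta+nF_1(\mathbb P_n),\qquad W_n=nF_2(\mathbb P_n)+A(\mathbb P_n).$$

By Lemma 2.2(i), $S_n$ is the Neyman–Pearson statistic:

$$dP_1^n/dP^n=\exp(\zeta S_n-n\zeta^2/2).$$

Apply Lemma 3.2 under $P_1$ to $(F_1,F_2)$, with $a=(0,\pm c_0)$ and $e=(1,0)$. These functionals are bounded uniformly in $P_1$. Since $F_2$ and its derivative vanish at $P_1$, we have $Q_a=P_1$ and $\Lambda(a)=0$. Hence

$$\big|\mathrm E_{P_1}1_{\Omega_n}e^{\pm c_0nF_2(\mathbb P_n)+i\tau S_n}\big|\le Ce^{-n\tau^2/8}+Cn^{-2},\qquad|\tau|\le c_0.$$

The indicator of $[-1,1]$ is majorized by a multiple of a Fejér kernel whose Fourier transform is supported in $[-c_0,c_0]$. As $A$ is bounded, this gives

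$$\sup_s\ \mathrm E_{P_1}1_{\Omega_n}e^{c_0|W_n|}1\{|S_n-s|\le1\}\le C/\sqrt n.\tag{3.8}$$

Now put $t=q_\alpha+1/n$, $y=t\sqrt n$ and $\kappa=\exp(\zeta y-n\zeta^2/2)$. For any test $\chi$,

$$P_1(\chi-\chi_n)=\kappa P(\chi-\chi_n)+\mathrm E_{P_1}(\chi-\chi_n)\big(1-e^{-\zeta(S_n-y)}\big).\tag{3.9}$$

If $P\chi\le\alpha$, then $P(\chi-\chi_n)\le C\phi(t)/n$ by (1.3). Since $\kappa\phi(t)=\phi(t-\zeta\sqrt n)$, the first term on the right is at most $C/n$.

The complement of $\Omega_n$ contributes at most $P_1(\Omega_n^c)+\kappa P(\Omega_n^c)$ to the second term. This is exponentially small, because $\kappa\le e^{t^2/2}$ and $\epsilon$ is small.

On $\Omega_n$, the integrand is nonpositive wherever $\chi_n=1\{S_n>y\}$. Elsewhere $|S_n-y|\le|W_n|$. Split the latter event according to the integer part $j$ of $|S_n-y|$, and use $1\le e^{c_0(|W_n|-j)}$. By (3.8), its contribution is at most

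$$\sum_{j\ge0}\zeta(j+1)e^{\zeta(j+1)}e^{-c_0j}\,\frac C{\sqrt n}\le\frac{C\zeta}{\sqrt n},$$

provided $V'$ is so small that $\zeta\le c_0/2$. This proves (1.4).

*Proof of (1.5).* Apply Lemma 3.2 under $P_1$ to $F=(R,A)$, with $e=(1,1/n)$, at the point $ue/\sqrt n$. Here $u=1+is$ and $|s|\le c_0\sqrt n$. The first two derivatives of $\Lambda$ in its first argument at zero are $\zeta$ and $v^2$. After subtraction of $u\zeta\sqrt n$, the exponent in (3.4) is therefore

$$\tfrac12v^2u^2+\frac{b_1u+b_3u^3}{\sqrt n}+O\Big(\frac{|u|^4}n\Big),$$

with bounded coefficients $b_1,b_3$ that depend only on $P_1$. The real parts of this expression and of its first term are both at most $C-s^2/8$. Consequently

$$\mathrm E_{P_1}1_{\Omega_n}e^{u(r_n^*-\zeta\sqrt n)}=e^{v^2u^2/2}\Big(1+\frac{b_1u+b_3u^3}{\sqrt n}\Big)+O\Big(\frac{|u|^6}ne^{-s^2/8}+n^{-2}\Big).$$

Lemma 3.3, with $a=n^{-1/2}$ and $y=n\zeta+vt\sqrt n$, now gives (1.5). ∎

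Identity (3.7) explains why one statistic can serve at all levels. It says that the most likely way for a null sample to produce the value $\zeta\sqrt n$ of the signed root is to resemble a sample from an alternative in the model whose partner is the true distribution. By (2.8), the linear part of the signed root at that alternative is the Neyman–Pearson statistic of the pair. The infinite-dimensional nuisance parameter enters only through the remainder $W_n$, which is of the size of one observation.

## 4. EXAMPLES

### 4.1. The Cox, Proportional Odds and Shared Gamma Frailty Models

An observation is a group $(Y_j,\Delta_j,Z_j)_{j\le J}$ of right censored survival times, with covariates in a compact set. Given the covariates and a gamma frailty with mean 1 and variance $\sigma$, the failure times are independent. Their hazard measures are the frailty times $e^{b^TZ_j}\eta$. The censoring times $C_j\le\tau$ are independent of the frailty and the failure times, given the covariates.

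Here $\mathcal S=[0,\tau]$, and $N_x$ counts the observed failures. With $N=\sum\Delta_j$ and $H=\sum e^{b^TZ_j}\eta[0,Y_j]$,

$$\psi=\sum_j\Delta_jb^TZ_j+\sum_{0\le i<N}\log(1+i\sigma)-(1/\sigma+N)\log(1+\sigma H).$$

The last term is read as $-H$ if $\sigma=0$. For $J=1$, the values $\sigma=0$ and $\sigma=1$ give the Cox model and the proportional odds model.

We make the following assumptions.

- The vector $b$ ranges over a compact set. Either $\sigma\ge0$ is known, or $J\ge2$ and $\sigma$ ranges over a compact subinterval of $(0,\infty)$. The parameter $\theta$ is any one of the unknown coordinates, and $\xi_0$ is interior.
- The hazard measures in the model are continuous, and $0<\eta_0[0,\tau]<\infty$.
- The law of the covariates and censoring times dominates a positive multiple of a product distribution $\Pi$. Under $\Pi$, one coordinate $z$ of $Z_1$ is uniform on an interval and independent of the other variables, all $C_j$ equal $\tau$, and no nonzero linear function of $Z_1$ is constant.
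- The coefficient of $z$ either is the parameter $\theta$ or is nonzero under $P_0$.

Thus the tested covariate may be a binary treatment, provided that a continuous prognostic covariate is present.

Condition (A1) holds with $k=(1\{s\le Y_j\})_{j\le J}$. The function

$$G(Q,\xi,\eta)(s)=Q\,\frac{(1+\sigma N)\sum_je^{b^TZ_j}1\{Y_j\ge s\}}{1+\sigma H}$$

is nonincreasing in $s$, and $m_0(\tau)>0$.

*Identifiability and (A2).* Under $\Pi$ the failure times are observed on all of $[0,\tau]$. Let $S_1,S_2\in(0,1)$ be the conditional probabilities that the first and the second subject survive beyond $\tau$. Both survive with probability

$$(S_1^{-\sigma}+S_2^{-\sigma}-1)^{-1/\sigma}.$$

For fixed $S_1,S_2$ this has a strictly positive derivative in $\sigma$, by the strict convexity of $x\log x$. So the law of the data determines $\sigma$. The survival function of the first subject then determines $e^{b^TZ_1}\eta[0,t]$, and hence $b$ and $\eta$. If a score vanishes, the derivatives of these probabilities along the corresponding submodel vanish. The same steps then show that the direction is zero.

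*Condition (A3).* Let $Q$ be a weighted sample close to $P_0$. It contains a group with $Y_1=\tau$. Removing mass from outside the observed failure times increases the likelihood. The likelihood of every group is bounded, and that of a group with $Y_1=\tau$ tends to zero as $\eta[0,\tau]\to\infty$. So maximizers exist, and they satisfy $\eta=N_Q/m$ with $m=G(Q,\xi,\eta)$.

We bound $\eta[0,\tau]$ by a partition argument, following the idea of Murphy (1994). Let $H_t$ be the part of $H$ due to the mass of $\eta$ in $(t,\tau]$. The likelihood equation gives

$$N_Q(t,\tau]=Q\,\frac{(1+\sigma N)H_t}{1+\sigma H}.$$

Suppose that $t<t'\le\tau$ and $\eta[0,t']\ge M(1+\eta[0,t])$ for a large constant $M$. On $\{\max Y_j\ge t'\}$ the integrand is then at least $(1+\sigma N)/(\sigma+C/M)\ge N+c$. The left side is at most $Q[N1\{\max Y_j\ge t'\}]+N_Q(t,t')$. It follows that

$$c\,Q(Y_1=\tau)\le N_Q(t,t').$$

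Since $N_{P_0}$ is continuous, this is impossible for consecutive points of a sufficiently fine fixed grid, if $Q$ is close to $P_0$. Induction along the grid, starting to the left of zero, gives $\eta[0,\tau]\le C$. Thus $m$ is monotone and lies between two positive constants.

Now take a sequence of weighted samples that converges to $P_0$ weakly, and in the sense of (2.5) over the bounded monotone functions on $\mathcal S$ and over the integrands defining $m_0$. If (A3) failed, it would fail along such a sequence. By Helly's theorem, along a subsequence $\xi\to\xi^*$ and $m\to m^*$ pointwise. The distribution function of $\eta$ then converges uniformly to the continuous distribution function of $\eta^*=N_{P_0}/m^*$.

The value of $M$ at the maximizer is at least its value at $(\xi_0,m_0)$. In the limit, this says that the Kullback–Leibler divergence of the distribution with parameter $(\xi^*,\eta^*)$ from $P_0$ is nonpositive. Hence $(\xi^*,\eta^*)=(\xi_0,\eta_0)$, and $m=G(Q,\xi,\eta)\to m_0$ uniformly. The argument is the same under $\theta=\theta_0$.

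*Condition (A4).* Take $\nu$ to be the law, under $\Pi$, of the remaining variables at a fixed value of $z$. The conditional densities at other values of $z$ are bounded below relative to this law, and $\Psi$ is holomorphic in $z$. It remains to show that $\tilde\ell_0$ depends on $z$.

The function $\tilde\ell_0$ is the score in a direction $(\dot b,\dot\sigma,h)$ whose $\theta$-coordinate is 1. Consider outcomes in which the first subject is censored at $\tau$ and the others fail at times with $\eta_0[0,Y_j]\to0$. In the limit $H=e^{b^TZ_1}\eta_0[0,\tau]$, and the part of the score that depends on $z$ is

$$\dot\sigma\Big\{\frac{\log(1+\sigma H)}{\sigma^2}-\frac{(1/\sigma+N)H}{1+\sigma H}\Big\}-\frac{(1+\sigma N)H}{1+\sigma H}\big(\dot b^TZ_1+\bar h\big).\tag{4.1}$$

Here $\bar h=\eta_0h/\eta_0[0,\tau]$, and the first term is absent if $\sigma$ is known.

If the coefficient of $z$ is zero, then it is $\theta$, and (4.1) has a nonzero derivative in $z$. Otherwise, suppose that (4.1) is constant in $z$ for almost all values of the other covariates. By analyticity it is constant on the real line, and letting $H\to0$ shows that the constant is zero. Dividing by $H$ and again letting $H\to0$ shows that the $z$-coordinate of $\dot b$ is zero. Letting $H\to\infty$ then gives $\dot\sigma=0$. So $\dot b^TZ_1=-\bar h$ under $\Pi$, and $\dot b=0$. This contradicts the fact that the $\theta$-coordinate is 1.

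### 4.2. Regression with a Missing Covariate

A response $Y\in[0,1]$ has density $p_\xi(y\mid s)$ given a covariate $s$ in a compact metric space $\mathcal S$. The distribution of the covariate is unknown. As in Murphy and Van der Vaart (2000), an observation consists of a complete pair $(Y_C,Z_C)$ and an independent response $Y_R$ whose covariate is missing.

Assume that $\Xi$ is compact and that $p_\xi(y\mid s)$ is positive and jointly continuous. Assume also that it has a jointly continuous extension, holomorphic in $(\xi,y)$, to a complex neighborhood of $\{\xi_0\}\times[0,1]$. Finally, assume that $\xi_0$ is identifiable, with nonsingular Fisher information, from the complete pair.

To obtain a model indexed by finite measures, let the covariate have distribution $\bar\eta=\eta/\eta(\mathcal S)$. Adjoin to each observation an independent Bernoulli variable $B$ with odds $\eta(\mathcal S)$, and take $\eta_0(\mathcal S)=1$. The likelihood factorizes, so the signed root of a weighted sample is unchanged. We obtain (2.1) with $N_x=\delta_{Z_C}$, $k=(p_\xi(Y_R\mid s),1)$ and

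$$\psi=\log p_\xi(Y_C\mid Z_C)+\log\int p_\xi(Y_R\mid s)\,d\eta(s)+(B-2)\log\eta(\mathcal S)-\log\big(1+\eta(\mathcal S)\big).$$

Condition (A1) follows from continuity and compactness. Direct calculation gives $m_0=1$. A score is a sum of independent, centered contributions from $(Y_C,Z_C)$, $Y_R$ and $B$. If it vanishes, then $\eta_0h=0$ and

$$b^T\partial_\xi\log p_\xi(Y_C\mid Z_C)+h(Z_C)=0.$$

Conditioning on $Z_C$ gives $h=0$, and then $b=0$. This is (A2).

For (A4) take $z=Y_C$. If $\tilde\ell_0$ did not depend on $z$, then $b^T\partial_\xi\log p_\xi(y\mid Z_C)$ would be constant in $y$ for some $b\ne0$. It has conditional mean zero, so it would vanish, contrary to assumption.

For (A3), the fitted total mass is $Q(B=1)/Q(B=0)$, which tends to 1. A maximizer $(\xi,\bar\eta)$ exists by compactness and upper semicontinuity. Let $Q\to P_0$ weakly, compare the maximizer with $(\xi_0,N_Q)$, and pass to a limit point $(\xi^*,\eta^*)$. The point masses contribute minus the Kullback–Leibler divergence $K(N_Q,\bar\eta)$ to this comparison, and the other terms converge. By lower semicontinuity of $K$, the sum of $K(\eta_0,\eta^*)$ and the divergences for $Y_C$ given $Z_C$ and for $Y_R$ is nonpositive. So $(\xi^*,\eta^*)=(\xi_0,\eta_0)$. Consequently

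$$g(s)=Q\,\frac{p_\xi(Y_R\mid s)}{\int p_\xi(Y_R\mid t)\,d\bar\eta(t)}\to1$$

uniformly in $s$. Stationarity under reweighting of $\bar\eta$ gives $N_Q=(2-g)\bar\eta$, which proves (A3).

## 5. DISCUSSION

The quadratic expansion shows that a profile likelihood has the local shape of an ordinary likelihood. In the models considered here it also has the property that justifies ordinary likelihood ratios. A statistician who is told the alternative and its partner, including both nuisance parameters and the censoring distribution, saves at most $d$ observations over one who computes (1.2).

The level was controlled on a fixed neighborhood of $P_0$. The statistic (1.2) does not involve $P_0$, so (1.3) also holds uniformly on any family of null distributions that is covered by finitely many such neighborhoods. The proof gives no useful numerical values for $d$ or for the size of the neighborhoods.

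The assumptions exclude some important models. Condition (A4) excludes survival models in which all covariates are discrete. Some nonlattice condition is needed for the second part of (1.3), as the binomial model shows, but (A4) is probably stronger than necessary. Boundedness excludes normally distributed responses. Finally, the form (2.1) and condition (A2) make the information operator invertible. The results therefore do not cover the current status model or mixture models without complete observations, in which the nuisance parameter is estimated at a slower rate.
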